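# Cache Lifetimes in Inverse Learning from Incomplete Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

CoRoute learns a policy from incomplete trajectories and tests whether a cached policy can stand in for a new fit. We determine how long a cache keeps passing this test as learning proceeds. The answer rests on an extinction law. Under exact completion and fitting, each completed edge count either stays above a fixed threshold or vanishes like the reciprocal of a tower of exponentials. Our main result shows that once an edge of a module is dying, no positive cache, exact or inexact, passes for more than two rounds. The true reuse loss diverges even though the fitted path laws converge. Whether even one reuse is possible depends on the regularization strength $\lambda$ and the shortest detour exposure $\ell_*$. The threshold is $\lambda=\ell_*$ for exact caches and $\lambda=\frac{1+\sqrt5}{2}\ell_*$ for arbitrary caches. Both thresholds are sharp on every two-terminal network with a route choice, including networks with cycles. A parameter-free pruning rule restores a finite number of caches, at the unavoidable price of one direction of the path-divergence guarantee.

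## 1 Introduction

Learning route choices from partial records alternates between two steps. Completion estimates how often hidden routes use each edge, and fitting finds a policy for those counts (Mai et al., 2023). CoRoute (Anonymous, 2026) applies this scheme to a regularized inverse-Q score (Garg et al., 2021). It also certifies when a policy stored for part of the network remains accurate after the counts change.

That certificate concerns one change at a time. Its value over a whole run depends on how often it succeeds. One might expect reuse to become easy as learning settles, because successive counts become nearly equal. We ask: *How many rounds of learning does a cached policy survive?*

The expectation fails whenever learning removes an edge. Fitting assigns a rare route much more flow than its count. The next completion penalizes that excess exponentially, so a count $c$ becomes roughly $\exp(-c^{-a})$ for some $a>0$. Reuse loss weighs the *old* flow against the logarithm of the *new* count. After two rounds, the logarithm always wins.

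Our contributions are:

- **Main result: a lifetime law.** Late in a run, either one cache lasts forever or every cache expires within two rounds. In the second case we find sharp thresholds for a single reuse (Section 4).
- **A supporting extinction law.** Every exact run converges on a subnetwork, and the other edges disappear at tower speed (Section 3).
- **Consequences for learning.** We count the caches needed for $T$ rounds up to an additive constant, and show that pruning reduces this number to $O(1)$ (Section 5).

Section 2 fixes the model. Section 6 gives identifiable data on which extinction occurs from every initialization. The appendices contain the proofs.

## 2 Problem Setup: Exact Learning Runs

### 2.1 Scores and completion

The graph has $n$ states and $m$ edges, with no isolated state. Edge $e$ runs from $s_e$ to $t_e$ and has exposure $\ell_e>0$. Cycles and parallel edges are allowed. The goal $d$ has no outgoing edge. Fix $\lambda>0$ and put $k_e=\ell_e/\lambda$. Sums and products along walks count repetitions.

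Records $y_1,\dots,y_N$ have origins $o_i\ne d$ and come from a recording channel $\kappa$. A *route* is a walk from an origin to $d$. It is *compatible* with record $i$ if it starts at $o_i$ and $\kappa(y_i\mid\tau)>0$. We assume that every record has a compatible route, every edge lies on a compatible route, and some state has two outgoing edges.

Finite action values $Q$ define
$$
V(s)=\log\sum_{e:s_e=s}e^{Q(e)},\quad \pi_e=e^{Q(e)-V(s_e)},\quad r_e=Q(e)-V(t_e),\quad x_e=e^{-r_e/k_e},
$$
with $V(d)=0$. A route $\tau$ from $o$ has probability and score
$$
p(\tau)=e^{-V(o)}\prod_{e\in\tau}x_e^{-k_e},\tag{1}
$$
$$
S(\tau)=\sum_{e\in\tau}k_e(1-x_e)-V(o)=\log p(\tau)-\sum_{e\in\tau}k_e(x_e-1-\log x_e).\tag{2}
$$
Record $i$ has total score $C_i=\sum_\tau\kappa(y_i\mid\tau)e^{S(\tau)}\le1$, summed over routes from $o_i$. Its completion law is $q_i(\tau)=\kappa(y_i\mid\tau)e^{S(\tau)}/C_i$. The objective is $F(Q)=\sum_i\log C_i$. With $n_e$ the number of traversals of $e$, the completed counts are $c_e(Q)=\sum_i\mathbb E_{q_i}n_e>0$.

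**Assumption 2.1 (Bounded repetition).** There is $M\ge1$ such that $\mathbb E_{q_i}n_e\le M\,q_i(n_e\ge1)$ for all $Q$, $i$ and $e$.

We make this assumption throughout. It holds whenever there are finitely many compatible routes, and hence for every channel on an acyclic graph. On cyclic graphs it holds for CoRoute's visit-detection channel with positive detection probabilities (Appendix A).

### 2.2 Fitting

A *flow* $g\ge0$ sends one unit from each $o_i$ to $d$ and is otherwise conserved. Write $g_s$ for its outflow at $s$, $\pi_g$ for its policy, and $D(a\|b)=a\log(a/b)-a+b$. For positive counts $c$, define
$$
J_c(g)=\sum_ek_eD(g_e\|c_e)+\sum_eg_e\log\frac{g_e}{g_{s_e}},\qquad L_c(Q)=\sum_ek_ec_e(1-x_e)-\sum_iV(o_i).
$$
We use three facts from Anonymous (2026, Theorem G.1 and Appendix D).

1. For all positive $c$, flows $g$ and finite $Q$, direct expansion gives
$$
J_c(g)-L_c(Q)=\sum_ek_eD(g_e\|c_ex_e)+\sum_sg_s\,\mathrm{KL}\big(\pi_g(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big).\tag{3}
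$$
2. For completed counts $c$, the function $L_c$ has a unique finite maximizer, called the *fit*. The expected edge flow $f>0$ of its policy minimizes $J_c$ and satisfies $f_e=c_ex_e$.
3. The EM inequality $F(Q')-F(Q)\ge L_{c(Q)}(Q')-L_{c(Q)}(Q)$ holds.

An *exact run* starts from $c^0=c(Q)$ for any finite $Q$. In round $j$ it computes the fit $Q^j$ to $c^j$, with flow $f^j$, and sets $c^{j+1}=c(Q^j)$.

### 2.3 Detours

A *subnetwork* $H$ is the edge set of a family of routes that includes a route from every origin. A *detour* of $H$ is a nonempty walk that starts and ends at states of $H$ and uses no edge of $H$. Let $\ell_*$ be the least total exposure of any detour of any subnetwork. Put
$$
k_*=\ell_*/\lambda,\qquad \beta=1/(1+k_*).
$$
For a network of parallel routes, $\ell_*$ is the exposure of the shortest route.

## 3 From small counts to extinction

The first result controls one round. It holds edge by edge, however different the scales of the other counts may be.

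**Theorem 3.1 (One round exponentiates a small count).** *There are $K\ge1$ and $\alpha>0$, depending only on the graph, exposures, $\lambda$, channel and records, with the following property. Let $c$ be any completed counts, $f$ the flow of their fit, and $c^+$ the next counts. Then every edge satisfies $f_e\le Kc_e^{1-\beta}$ and*
$$
\exp\big(-Kc_e^{-\beta}\big)\le c_e^+\le K\exp\big(-c_e^{-\alpha}/K\big).\tag{4}
$$

Choose $\delta>0$ so that (4) forces $c_e^+\le c_e/2$ whenever $c_e<\delta$. An edge *survives* a run if $c_e^j\ge\delta$ for all $j$. Otherwise it is *extinct*. Let $\log^*y$ be the number of logarithms needed to bring $y$ down to at most one.

**Theorem 3.2 (Extinction law).** *In every exact run, the surviving edges form a subnetwork $H$ that contains a compatible route for each record. Every extinct edge satisfies*
$$
\log^*(1/c_e^j)=j+O(1).
$$
*The counts and flows converge, and their limits are positive exactly on $H$. The rewards on $H$ converge to a stationary point of the record objective of $H$. The fitted route laws converge in total variation.*

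Extinction needs no special initialization.

**Proposition 3.3 (Every explanation is a trap).** *If a subnetwork $H_0$ contains a compatible route for each record, then a nonempty open set of initial action values gives $H\subseteq H_0$.*

## 4 Main result: the lifetime of a cached policy

### 4.1 Caches and the reuse test

A *module* $\mathcal M$ is a subgraph with an entry and a distinct exit. Its other states are neither origins nor the goal, and all their incident edges belong to $\mathcal M$. No module edge enters the entry or leaves the exit. A *passage* is an entry-to-exit walk in $\mathcal M$. A *two-terminal network*, meaning one with a single origin that has no incoming edge, is itself a module.

Let $z_j$ be the flow entering $\mathcal M$ in round $j$. A *cache* is any positive unit flow $w$ through $\mathcal M$. The *exact cache* of round $j$ is $w^j=f^j|_{\mathcal M}/z_j$.

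Write $J_u$ and $L_u$ for the objectives of Section 2.2 on the isolated module, with counts $c^u$ and entry mass $z_u$. Identity (3) applies to them. The reuse loss and its certificate in round $u$ are
$$
\mathcal E_u(w)=J_u(z_uw)-\min J_u,\qquad \Gamma_u(w)=\inf_{Q:\ \pi=\pi_w}\{J_u(z_uw)-L_u(Q)\}\ \ge\ \mathcal E_u(w).
$$
Here $\Gamma_u$ is CoRoute's bound $z\Psi$ with fully optimized potentials. Fix any budget $\varepsilon>0$. A cache *passes* in round $u$ if $\Gamma_u(w)\le\varepsilon$. Let $\mathcal C_u$ be the set of such caches. It contains $w^u$.

### 4.2 Two rounds and two thresholds

Suppose $\mathcal M$ has both surviving and extinct edges. Let $\ell_H\ge\ell_*$ be the least exposure of a detour of $H$ inside $\mathcal M$. Write $\varphi=(1+\sqrt5)/2$.

**Theorem 4.1 (Cache lifetime).** *Fix an exact run and a module with a surviving edge. All limits below are as $j\to\infty$.*

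**(a)** *If the module has no extinct edge, then $\sup_{u\ge j}\Gamma_u(w^j)\to0$.*

*If it has an extinct edge, then the following hold.*

**(b)** *Every cache expires within two rounds:*
$$
\boxed{\ \inf_{w\in\mathcal C_j}\ \inf_{u\ge j+2}\ \mathcal E_u(w)\to\infty.\ }
$$

**(c)** *If $\lambda<\ell_*$, then $\Gamma_{j+1}(w^j)\to0$. If $\lambda>\ell_H$, then $\mathcal E_{j+1}(w^j)\to\infty$.*

**(d)** *If $\lambda<\varphi\ell_*$, there are caches $\widetilde w^j$, computed from the counts and fit of round $j$, with $\Gamma_j(\widetilde w^j)+\Gamma_{j+1}(\widetilde w^j)\to0$. If $\lambda>\varphi\ell_H$, then $\inf_{w\in\mathcal C_j}\mathcal E_{j+1}(w)\to\infty$.*

The failure statements concern the true loss. Neither a tighter certificate nor a larger fixed budget would make these caches last.

**Proposition 4.2 (Sharpness on every network).** *For every two-terminal network and every $\lambda>0$, there are a channel, records and a nonempty open set of initializations for which the whole network, viewed as a module, has extinct edges and $\ell_H=\ell_*$.*

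**Why the thresholds appear.** Consider one dying detour with count $c$ and exposure $k\lambda$. The fit gives it flow of order $c^{k/(1+k)}$, and $\log(1/c^+)$ has order $c^{-1/(1+k)}$. A cache that places mass $w$ on the detour therefore loses about $w\,c^{-1/(1+k)}$ in the next round. For the exact cache, this vanishes when $k>1$.

An inexact cache can anticipate extinction by reducing $w$. It must still pass the current test, which requires $w$ to be at least of order $c^k$. Its loss can therefore vanish when $k(1+k)>1$, that is, when $k>1/\varphi$. Appendices A and C extend this calculation to interacting detours and cycles.

## 5 Consequences for learning and pruning

### 5.1 The number of caches

**Corollary 5.1.** *In the setting of Theorem 4.1, the least number of caches needed to pass each of the first $T$ rounds is as follows. An exact cache may be used from its own round onward.*

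| Module and regularization | Exact caches | Arbitrary caches |
|---|---|---|
| No extinct edge | $O(1)$ | $O(1)$ |
| Extinction, $\lambda<\ell_*$ | $T/2+O(1)$ | $T/2+O(1)$ |
| Extinction, $\ell_H<\lambda<\varphi\ell_*$ | $T-O(1)$ | $T/2+O(1)$ |
| Extinction, $\lambda>\varphi\ell_H$ | $T-O(1)$ | $T-O(1)$ |

The exact run also describes a learner that caches a whole two-terminal network and refits only after a failed test, up to its first reuse. If $\lambda<\ell_*$, that reuse always comes. If $\lambda>\ell_*$, it never comes when the learner starts from a sufficiently late iterate in Proposition 4.2.

### 5.2 Pruning restores reuse

CoRoute's test bounds the KL divergence in both directions between the cached and optimal passage laws. That guarantee is itself an obstacle to long lifetimes. Let $P_j$ be the passage law of $w^j$.

**Proposition 5.2 (No lasting two-sided guarantee).** *If the module has surviving and extinct edges, then*
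$$
\inf_R\ \inf_{u\ge j+3}\ \{\mathrm{KL}(P_j\|R)+\mathrm{KL}(R\|P_u)\}\to\infty,
$$
*where $R$ ranges over all probability laws on passages.*

Giving up one direction removes the obstacle. Mark every module edge whose count at least halved between rounds $j-1$ and $j$. Let $\widehat P_j$ be $P_j$ conditioned on avoiding the marked edges, and let $\widehat w^j$ be its unit flow. This rule changes only the cache, and it requires no knowledge of $\delta$ or $H$.

**Proposition 5.3 (A pruned cache lasts forever).** *In the setting of Theorem 4.1, $\widehat w^j$ is defined for all large $j$. With $Q^j_{\mathcal M}=Q^j|_{\mathcal M}-V^j(\mathrm{exit})$,*
$$
z_u\mathrm{KL}(\widehat P_j\|P_u)\le\mathcal E_u(\widehat w^j)\le J_u(z_u\widehat w^j)-L_u(Q^j_{\mathcal M})\to0
$$
*uniformly over $u\ge j$.*

The last gap takes one pass over the edges. Thus finitely many certified caches suffice for every $\lambda$, once zero entries are allowed.

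## 6 A worked example

Take a direct edge $o\to d$ and a route $o\to v\to d$, each of total exposure one. Visits to $v$ are detected with probability $0.99$, and $98\%$ of the records show a detection. The model is identifiable, and maximum likelihood gives the direct edge probability $1/99$.

Set $\lambda=2$, and let $\sigma$ be the direct edge's share of the completed counts. By (1) and $f=cx$, the fitted route probabilities are proportional to $\sigma^{1/3}$ and $(1-\sigma)^{1/3}$. One round is therefore
$$
\sigma^+=\frac{0.02\,\omega}{\omega+0.01},\qquad \log\frac1\omega=\frac{\sigma^{-2/3}-(1-\sigma)^{-2/3}}{2\,[\sigma^{1/3}+(1-\sigma)^{1/3}]}.
$$
Completed shares are at most $0.02$, so $s=\sigma^{-2/3}\ge13.5$. In this range,
$$
\log(1/\omega)\ge(s-1.02)/2.55\ge\log(2.5\,s^{3/2}),
$$
which gives $\sigma^+\le2\omega\le0.8\,\sigma$. The direct edge becomes extinct from every initialization, whatever the sample size.

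Iterating from $0.02$ gives approximately $8\times10^{-3}$, then $10^{-4}$, then $2\times10^{-91}$, and then less than $10^{-10^{59}}$. Since $\lambda>\varphi\ell_H$, no positive cache passes in two late rounds.

## 7 Related work

**Reuse.** The model, gap identity and reuse test are due to Anonymous (2026), building on IQ-Learn (Garg et al., 2021). Schlaginhaufen & Kamgarpour (2026) relate policy loss to trajectory KL in finite-horizon inverse learning. These results bound the effect of a given change. Theorem 4.1 determines what happens under the changes that learning generates. Sparse and lazy EM also retain stale quantities (Neal & Hinton, 1998; Thiesson et al., 2001), but within the completion step.

**Extinction.** The closest qualitative precedent is parameter extinction under an entropic prior (Brand, 1999), from which we take the term. Variational Bayes also removes mixture components (Attias, 1999). Without prior mass, its digamma weights behave like $e^{-1/c}$ at small counts, a scalar analogue of (4). For $\ell_p$ penalties, Chen et al. (2010) bound nonzero entries away from zero, and Daubechies et al. (2010) prove local superlinear convergence of reweighting. In our setting the fit has no closed form in general and couples all edges. The network estimates behind (4) are what identify the detour thresholds.

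**Convergence.** Classical EM theory assumes compact level sets (Wu, 1983), whereas here rewards diverge. Chen et al. (2026) prove iterate convergence for Bregman proximal methods, including at the boundary, through a scaled Łojasiewicz property. Once extinct edges are separated, our convergence proof follows the standard argument of Attouch et al. (2013) with summable errors. We claim no novelty for that technique.

## 8 Discussion and conclusion

Convergence of the learner does not make its policies reusable. Regularization inside the path sum removes rare edges so quickly that positive caches cannot keep up. Their lifetime is governed by a comparison between $\lambda$ and a detour exposure, and pruning removes the limitation.

The results concern exact tabular runs on a fixed instance, and we have not optimized the constants. We do not settle equality at the thresholds. For runs with $\ell_H>\ell_*$, parts (c) and (d) leave intervals of $\lambda$ undecided, although part (b) still applies. Channels that permit unlimited unobserved looping lie outside Assumption 2.1.

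## Guide to the appendices

Appendix A proves the one-round bounds, and Appendix B iterates them. Appendix C proves the main theorem. Appendix D covers sharpness and the consequences.

The letter $K$ denotes a large constant that may grow from line to line. In Appendix A it depends only on the instance. Later it may also depend on the run, module and budget, but never on the round or cache. We write $c(B)=\sum_{e\in B}c_e$, and similarly for other edge quantities.

## A Proof of the one-round bounds

We first check Assumption 2.1 for visit detection. We then bound the counts, the potentials and the ratios $x_e=f_e/c_e$, in that order.

**Visit detection.** Suppose each intermediate visit to a state is recorded independently, with probability at least $\rho>0$. For a record with $L$ detections, the completion is a Markov chain on pairs $(s,l)$, where $l\le L$ counts the detections so far. Its transition probabilities are score-and-channel weights multiplied by ratios of backward values. These ratios cancel around closed walks.

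A return to $(s,l)$ requires an undetected visit to $s$. Score weights are at most policy probabilities by (2), so the return probability is at most $1-\rho$. Each edge has at most $2(L+1)$ copies in the chain. Hence $M=2(L+1)/\rho$ works, with $L$ the largest number of detections in a record.

For the rest of this appendix, $c$ is any completed count vector. The quantities $f,V,r,x,p,S$ belong to its fit.

**Lemma A.1 (Counts).**

1. *Every $c_e\le MN$. If every route through $e$ meets an edge set $B$, then $c_e\le Mc(B)$.*
2. *There is a finite family of compatible routes, called representatives, that is independent of $c$ and has two properties. Each edge $e$ lies on a representative whose counts are all at least $c_e/K$. Each record has a compatible representative whose counts are all at least $2^{-m}$.*
3. *Every $f_e\le K$, and $\sum_ek_eD(f_e\|c_e)\le K$.*

*Proof.* Let $q_i$ be the laws that produced $c$. Assumption 2.1 gives $c_e\le M\sum_iq_i(n_e\ge1)$, which proves part 1.

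For each record $i$ and each edge set $B$ of a compatible route, fix one compatible route with that edge set. Every edge of $B$ has count at least $q_i(\text{the edge set is }B)$. For some $i$ and some $B\ni e$, this probability is at least $c_e/(MN2^m)$. For each $i$, it is at least $2^{-m}$ for some $B$. This proves part 2.

Conditional entropy is at most $\log m$. So every flow $g$, on the network or on a module, satisfies
$$
J_c(g)\ge\sum_ag_a\Big(k_a\log\frac{g_a}{MN}-k_a-\log m\Big)+\sum_ak_ag_a\log\frac{MN}{c_a}.\tag{5}
$$
Each term of the first sum is bounded below and tends to infinity with $g_a$. Each term of the second is nonnegative. The counts are a flow, so $J_c(f)\le J_c(c)\le0$. This bounds $f$ and gives $\sum_ek_eD(f_e\|c_e)\le\sum_ef_e\log m\le K$. ∎

Set $f_d=N$ and $U(s)=\log f_s-V(s)$. The definitions give
$$
r_e=\log\frac{f_e}{f_{s_e}}+V(s_e)-V(t_e)=\log\frac{f_e}{f_{t_e}}+U(t_e)-U(s_e)=\log f_e-U(s_e)-V(t_e).\tag{6}
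$$
Both flow ratios in (6) are at most one.

**Lemma A.2 (A maximum principle).** *Every state satisfies $V(s)\le K$ and $U(s)\le K$.*

*Proof.* For $\omega\ge0$, let $A=\{s:V(s)\ge\max V-\omega\}$, and suppose $d\notin A$. Write $\partial^-A$ and $\partial^+A$ for its entering and leaving edges. By (6), entering edges have $r_e<0$, so $f_e>c_e$. The flows $f$ and $c$ have the same net outflow from $A$. Therefore $f(\partial^+A)\ge c(\partial^+A)$.

Let $g$ be a leaving edge of largest flow, with tail $s$. Any route that visits $A$ must leave it. By Lemma A.1, every edge with an endpoint in $A$ thus has count at most $Mc(\partial^+A)\le Mmf_g$. In particular, $r_g=k_g\log(c_g/f_g)\le K$.

Let $a$ be an edge of largest flow out of $s$. Equation (6) gives $r_a\ge-\log m-\omega$. Hence
$$
f_s\le mf_a=mc_ae^{-r_a/k_a}\le Ke^{K\omega}f_g,
$$
and so
$$
V(s)-V(t_g)=r_g+\log(f_s/f_g)\le K(1+\omega).
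$$
Increasing $\omega$ by $K(1+\omega)$ therefore adds a state to $A$. Starting from $\omega=0$, at most $n$ such steps bring in $d$. Since $V(d)=0$, we obtain $\max V\le K$.

For $U$, note first that each record has a representative on which $x_a\le K$. From $p(\tau)\le1$ and (1), we get $V(o_i)\ge-K$. Thus $U\le K$ at the origins and at $d$.

Let $A=\{s:U(s)\ge\max U-\omega\}$ contain none of these states. By (6), its leaving edges have $r_e<0$. Hence $f(\partial^-A)=f(\partial^+A)\ge c(\partial^+A)$. Take an entering edge $g$ of largest flow, with head $s$, and an edge $a$ of largest flow into $s$. As before, $c_a,c_g\le Mmf_g$. Since $s$ is not an origin, $f_a\ge f_s/m$, so $r_a\ge-\log m-\omega$. The same calculation gives
$$
U(s)-U(s_g)=r_g+\log(f_s/f_g)\le K(1+\omega).
$$
After at most $n$ enlargements, $A$ contains an origin or $d$. Hence $\max U\le K$. ∎

By (1), every route $\tau$ through $e$ now satisfies
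$$
f_e\ge p(\tau)\ge K^{-1}\prod_{a\in\tau}x_a^{-k_a}.\tag{7}
$$

**Lemma A.3 (Detours limit inflation).** *Every edge satisfies $x_e\le Kc_e^{-\beta}$.*

*Proof.* Counts are bounded above, so the claim follows whenever $x_e\le K$. If all routes from some origin use $e$, then $c_e\ge1$ and we are in this case. Otherwise, the routes avoiding $e$ form a subnetwork $H_e$. Every route through an edge outside $H_e$ uses $e$, so
$$
c_a\le Mc_e\qquad(a\notin H_e).\tag{8}
$$

Extend $e$ forward from $t_e$, always taking an outgoing edge of largest flow. Stop on reaching a state of $H_e$ or repeating a state of this extension. Extend backward from $s_e$ in the same way, using incoming edges. Either extension may be empty.

States outside $H_e$ are neither origins nor the goal. Each step therefore reduces the flow by a factor of at most $m$. Each extension has at most $n$ edges, all outside $H_e$. By (8), they satisfy $x_a\ge x_e/K$.

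Suppose an extension closes a cycle. Sum the first form of (6) around it in the forward case, or the second form in the backward case. Some edge on the cycle has $r_a\ge-\log m$. Then $x_a\le K$, so $x_e\le K$.

Otherwise the extensions and $e$ form a detour $P$ of $H_e$, say from $v$ to $v'$. Telescoping (6) along both extensions gives
$$
\log f_e=U(s_e)+r_e+V(t_e)\le U(v)+r(P)+V(v')+2n\log m\le K-k(P)\log(x_e/K).
$$
Since $k(P)\ge k_*$, either $x_e\le K$ or $c_ex_e\le Kx_e^{-k_*}$. Both imply the claim. ∎

**Proof of Theorem 3.1.** Lemma A.3 gives $f_e\le Kc_e^{1-\beta}$.

For the lower bound in (4), take a representative $\tau$ through $e$ with all counts at least $c_e/K$. Lemmas A.2 and A.3 give $S(\tau)\ge-Kc_e^{-\beta}$. Its channel weight is at least $1/K$, and each $C_i\le1$. Hence $c_e^+\ge e^{S(\tau)}/K\ge\exp(-Kc_e^{-\beta})$.

For the upper bound, each record has a representative with $x_a\le K$, so $C_i\ge1/K$. Put $X(\tau)=\max\{1,\max_{a\in\tau}x_a\}$. The penalties in (2) are nonnegative, and $x-1-\log x\ge x/2-1$. The new completion laws therefore satisfy
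$$
q_i(\tau)\le Kp(\tau)e^{-X(\tau)/K}.\tag{9}
$$
Multiplying by $n_e(\tau)$, summing, and using $f_e\le K$ gives
$$
c_e^+\le K\sup_{\tau\ni e}e^{-X(\tau)/K}.\tag{10}
$$

Given a route $\tau$ through $e$, erase loops before and after one traversal of $e$. The result is a route through $e$ with at most $2n$ edges, all taken from $\tau$. Put $\bar k=2n\max_ak_a$. By (7),
$$
c_eX(\tau)\ge f_e\ge X(\tau)^{-\bar k}/K.
$$
Thus $X(\tau)\ge c_e^{-\alpha}/K$ with $\alpha=1/(1+\bar k)$. Substituting in (10) completes the proof. ∎

## B Proof of the extinction law

The tower rate follows by iterating (4). For convergence, we treat extinct edges as a summable perturbation of an analytic problem on $H$.

**Step 1: the rate and the subnetwork.** For an extinct edge, $y_j=1/c_e^j$ eventually at least doubles in each round. For large $j$, (4) gives
$$
y_{j+1}^{\alpha/2}\ge\exp(y_j^{\alpha/2}),\qquad y_{j+1}^2\le\exp(y_j^2).
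$$
Hence $\log^*y_j=j+O(1)$.

For large $j$, the representatives that Lemma A.1 supplies for surviving edges and for records contain no extinct edge. So $H$ is a subnetwork with a compatible route for each record.

On $H$ we have $x_e^j\le K/\delta$. Applying (7) to a fixed route in $H$ gives $f_e^j\ge1/K$. Thus $c_e^j$, $f_e^j$ and $x_e^j$ lie in $[1/K,K]$ on $H$. The total extinct flow $\epsilon_j=\sum_{e\notin H}f_e^j$ satisfies $\sum_j\sqrt{\epsilon_j}<\infty$ by Theorem 3.1.

**Step 2: the objective on $H$.** For $r\in\mathbb R^H$, define the following sums over routes in $H$ from $o_i$:
$$
Z_i(r)=\sum_\tau e^{r(\tau)},\qquad Y_i(r)=\sum_\tau\kappa(y_i\mid\tau)\exp\sum_{e\in\tau}k_e(1-e^{-r_e/k_e}).
$$
Then $\Phi=\sum_i\log(Y_i/Z_i)$ is the record objective of $H$ in reward coordinates.

Every state of $H$ lies on a route in $H$. Consequently, all $Z_i$ are finite exactly when the adjacency matrix with weights $e^{r_e}$ has spectral radius below one. Call this open set $\mathcal D$. Both sums are power series in edge weights with nonnegative coefficients, and $k(1-e^{-r/k})\le r$. Hence $\Phi$ is real analytic on $\mathcal D$.

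In Steps 2–4, $r^j$ denotes the rewards restricted to $H$. They are bounded, and $Z_i(r^j)\le e^{V^j(o_i)}\le K$. By Fatou's lemma, their closure is a compact subset of $\mathcal D$.

**Step 3: perturbation estimates.** Under the policy of $Q^j$, a route leaves $H$ with probability at most $\epsilon_j$. By (9), each completion law does so with probability at most $K\epsilon_j$.

For $e\in H$, the second moment of $n_e$ is bounded under all these laws. Indeed, let $\nu$ be the policy's expected number of traversals of $e$ when started at $t_e$. A fixed walk in $H$ from an origin to $t_e$ has probability at least $1/K$, so $\nu\le Kf_e^j\le K$. The Markov property bounds the second moment by $f_e^j(1+2\nu)$. Inequality (9) transfers this bound to the completion laws.

By Cauchy–Schwarz, conditioning any of these laws to stay in $H$ changes the mean of $n_e$ by $O(\sqrt{\epsilon_j})$. Put $\bar f(r)=\nabla\sum_i\log Z_i(r)$. Differentiating the sums and using $f^j=c^jx^j$ gives, for $e\in H$,
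$$
\Phi(r^j)=F(Q^j)+O(\epsilon_j),\qquad \bar f_e(r^j)=f_e^j+O(\sqrt{\epsilon_j}),
$$
$$
\partial_e\Phi(r^j)=x_e^j(c_e^{j+1}-c_e^j)+O(\sqrt{\epsilon_j}).
$$
Let $d_j=\|r^{j+1}-r^j\|$ and $\eta_j=\sqrt{\epsilon_j}+\sqrt{\epsilon_{j+1}}$. We have $c_e^j=\bar f_e(r^j)e^{r_e^j/k_e}+O(\sqrt{\epsilon_j})$, and the main term is Lipschitz on compact subsets of $\mathcal D$. Therefore
$$
\|\nabla\Phi(r^j)\|\le K(d_j+\eta_j).\tag{11}
$$
The EM inequality and (3) also give
$$
F(Q^{j+1})-F(Q^j)\ge\sum_{e\in H}k_ec_e^{j+1}D(x_e^{j+1}\|x_e^j)\ge d_j^2/K.\tag{12}
$$

**Step 4: finite length.** The values $F(Q^j)\le0$ increase to a limit $F_\infty$. Put $\Delta_j=F_\infty-F(Q^j)$. The function $\Phi$ equals $F_\infty$ on the compact set of cluster points of $r^j$.

The gradient inequality of Łojasiewicz (1963) states that an analytic function satisfies $|\Phi-\Phi(\bar r)|^\theta\le K\|\nabla\Phi\|$ near any point $\bar r$, for some $\theta\in[1/2,1)$. A finite cover makes the constants uniform near the cluster set. With (11), this gives $\Delta_j^\theta\le K(d_j+\eta_j)$ for large $j$.

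If $d_j>\eta_j$, then $\Delta_j>0$ by (12), and concavity gives
$$
\Delta_j^{1-\theta}-\Delta_{j+1}^{1-\theta}\ge(1-\theta)\Delta_j^{-\theta}(\Delta_j-\Delta_{j+1})\ge d_j/K.
$$
The remaining $d_j$ are bounded by the summable $\eta_j$. Thus $r^j$ converges to some $r^\infty\in\mathcal D$, and $\nabla\Phi(r^\infty)=0$ by (11).

Step 3 now gives convergence of the counts and flows. Route probabilities converge to $e^{r^\infty(\tau)}/Z_i(r^\infty)$ inside $H$ and to zero elsewhere. Scheffé's lemma gives convergence in total variation. This proves Theorem 3.2. ∎

**Proof of Proposition 3.3.** For $B>0$, consider the open set on which $|Q(e)|<1$ for $e\in H_0$ and $Q(e)<-B$ otherwise. Values and rewards on $H_0$ are bounded independently of $B$, so $C_i\ge1/K$.

From any state of $H_0$, the policy reaches $d$ inside $H_0$ within $n$ steps with probability at least $1/K$. Each step leaves $H_0$ with probability at most $Ke^{-B}$. So a route leaves $H_0$ with probability at most $Ke^{-B}$. Since $q_i\le Kp$, Assumption 2.1 gives $c_e^0\le Ke^{-B}$ outside $H_0$. For large $B$, this is below $\delta$. ∎

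## C Proof of the cache-lifetime theorem

We first show that a passing cache cannot give dying edges too little mass. This yields the failure statements. We then construct the caches that succeed.

The module contains a surviving edge, so it contains a surviving passage. Theorem 3.2 gives $z_j\to z_\infty>0$ and $w^j\to w^\infty$, where $w^\infty$ is positive exactly on $\mathcal M\cap H$.

On the isolated module, the action values $Q^j_{\mathcal M}=Q^j|_{\mathcal M}-V^j(\mathrm{exit})$ have the policy of $w^j$. They also have rewards $r^j$, because no module edge enters the entry. The gap (3) at $(z_jw^j,Q^j_{\mathcal M})$ therefore vanishes in round $j$. Hence $\Gamma_j(w^j)=0$, and $z_jw^j$ minimizes $J_j$. By Lemma A.1, $\min J_j\le K$.

Inequality (5) now gives, for every cache $w$ and module edge $e$,
$$
\mathcal E_u(w)\ge k_ez_uw_e\log(1/c_e^u)-K.\tag{13}
$$

**Step 1: what passing implies.** Let $w\in\mathcal C_j$. Choose $Q'$ with the policy of $w$ and gap at most $\varepsilon+1$, and write $V'$ and $x'$ for its associated quantities. Since $J_j(z_jw)\le K$, inequality (5) bounds $w$ above.

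The inequality $D(a\|b/2)\ge0$ rearranges to $D(a\|b)\ge b/2-a\log2$. With (3), it gives $c_a^jx'_a\le K$ on every module edge. Moreover, $L_j(Q')\ge J_j(z_jw)-\varepsilon-1\ge-K$, which forces $V'(\mathrm{entry})\le K$.

Let $P_w$ be the passage law of $w$. By (1), every passage $\tau$ through $e$ satisfies
$$
w_e\ge P_w(\tau)\ge K^{-1}\prod_{a\in\tau}(c_a^j/K)^{k_a}.\tag{14}
$$

**Step 2: failure after two rounds.** Fix an extinct module edge $e$. Its representative from Lemma A.1 contains a passage $\tau$ through $e$, of bounded length and with all counts at least $c_e^j/K$. So (14) gives
$$
w_e\ge P_w(\tau)\ge(c_e^j/K)^K\qquad(w\in\mathcal C_j).\tag{15}
$$
For large $j$ the counts of $e$ decrease. Applying (4) twice gives, for all $u\ge j+2$,
$$
\log(1/c_e^u)\ge K^{-1}\exp\big((c_e^j)^{-\alpha}/K\big)-K.
$$
This exceeds every power of $1/c_e^j$. Together with (13) and (15), it proves (b).

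**Step 3: failure after one round.** Let $P$ be a detour of $H$ in $\mathcal M$ with exposure $\ell_H$, and put $k=\ell_H/\lambda$. Complete $P$ to a fixed passage, and then to a fixed route $\tau$, using only surviving edges. This is possible because surviving routes reach internal states through the entry and leave through the exit.

Let $\mu=\min_{a\in P}c_a^j$, so $\mu\to0$. Let $X=\max_{a\in P}x_a^j$, attained at an edge $e$ that may depend on $j$. Since $x^j$ is bounded on $H$, (7) gives
$$
X^{-k}/K\le p(\tau)\le\min_{a\in P}f_a^j\le\mu X.
$$
Thus $X\ge\mu^{-1/(1+k)}/K\to\infty$. Every route $\tau'$ through $e$ has $X(\tau')\ge X$. By (10), $\log(1/c_e^{j+1})\ge X/K$ for large $j$.

For the exact cache, $z_jw_e^j=f_e^j\ge X^{-k}/K$. Hence (13) gives
$$
\mathcal E_{j+1}(w^j)\ge X^{1-k}/K-K,
$$
which diverges if $k<1$.

For any $w\in\mathcal C_j$, (14) gives $w_e\ge\mu^k/K$. Hence
$$
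\mathcal E_{j+1}(w)\ge\mu^{\,k-1/(1+k)}/K-K,
$$
which diverges if $k(1+k)<1$, that is, if $\lambda>\varphi\ell_H$. This proves the failure statements in (c) and (d).

**Step 4: success of the exact cache.** Evaluating (3) at $Q^j_{\mathcal M}$ gives
$$
\Gamma_u(w^j)\le\sum_{e\in\mathcal M}k_eD(z_uw_e^j\,\|\,c_e^ux_e^j).
$$
On a surviving edge, both arguments tend to $z_\infty w_e^\infty>0$, uniformly over $u\ge j$. This proves (a).

On an extinct edge with $u=j+1$, both arguments are at most $Kf_e^j$. Their ratio is $z_{j+1}c_e^j/(z_jc_e^{j+1})$, which is eventually at most $1/c_e^{j+1}$. By Theorem 3.1, the term is at most
$$
Kf_e^j\,[1+\log(1/c_e^{j+1})]\le K(c_e^j)^{1-2\beta}.
$$
This vanishes if $\beta<1/2$, that is, if $\lambda<\ell_*$. The proof of (c) is complete.

**Step 5: a cache that anticipates extinction.** Suppose $\lambda<\varphi\ell_*$, or equivalently $\beta<k_*$. Choose $\gamma\in(\beta/k_*,1)$ and define module rewards
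$$
\widetilde r_e^{\,j}=\begin{cases}r_e^j,&e\in H,\\ \gamma k_e\log c_e^j,&e\notin H.\end{cases}
$$
For large $j$, the set $H=\{e:c_e^j\ge\delta\}$ can be read from the current counts. Let $\widetilde w^j$ be the mean edge counts of the passage law proportional to $e^{\widetilde r^{\,j}(\tau)}$.

We check that this law exists and converges. Its edge weights tend to $e^{r_e^\infty}$ on $H$ and to zero elsewhere. The limiting matrix has spectral radius below one, since $r^\infty\in\mathcal D$. So there is a fixed finite vector $\bar r$ with $\widetilde r^{\,j}\le\bar r$ for large $j$ and
$$
\sum_{\text{passages }\tau}|\tau|\,e^{\bar r(\tau)}<\infty.\tag{16}
$$
Let $Z(s)$ be the total weight of module walks from $s$ to the exit. The finite action values $\widetilde r_e^{\,j}+\log Z(t_e)$ generate the law and have rewards $\widetilde r^{\,j}$.

By dominated convergence, $\widetilde w^j$ tends to the mean counts of the law proportional to $e^{r^\infty(\tau)}$ on surviving passages. This is the passage law of $w^\infty$. Indeed, $P_j$ is proportional to $e^{r^j(\tau)}$, and its policy converges to that of $w^\infty$ at surviving states. Thus $\widetilde w^j\to w^\infty$.

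Fix an extinct module edge $e$ and write $c=c_e^j$. The subnetwork $H_e$ from Lemma A.3 contains $H$, so its states include the entry and exit. Every passage through $e$ therefore contains a detour of $H_e$. By (8), each edge $a$ of this detour satisfies
$$
e^{\widetilde r_a^{\,j}}\le e^{\bar r_a}(Kc^\gamma)^{k_a}.
$$
The exponents $k_a$ sum to at least $k_*$, and $Kc^\gamma\le1$ for large $j$. A fixed surviving passage bounds the normalizer below. With (16), we obtain $\widetilde w_e^j\le Kc^{\gamma k_*}$.

Finally, evaluate (3) at these action values in round $u\in\{j,j+1\}$. The policy term is zero, and the surviving terms vanish as in Step 4. The term of $e$ is $k_eD(a\|b)$ with
$$
a=z_u\widetilde w_e^j\le Kc^{\gamma k_*},\qquad b=c_e^uc^{-\gamma}\in[c_e^{j+1},\,c^{1-\gamma}].
$$
For large $j$ we have $a\le1$, so (4) gives
$$
D(a\|b)\le a\log(1/c_e^{j+1})+b\le Kc^{\gamma k_*-\beta}+c^{1-\gamma}\to0.
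$$
This completes (d) and the proof of Theorem 4.1. ∎

## D Sharpness and consequences

**Proof of Proposition 4.2.** Choose a subnetwork $H_0$ with a detour of exposure $\ell_*$. Choose distinct routes $\tau_1,\dots,\tau_l$ whose edges together form $H_0$. Observe one copy of each of $y_0,\dots,y_l$, where
$$
\kappa(y_0\mid\tau)=\tfrac12\mathbf 1\{|\tau|\le2n\},\qquad \kappa(y_i\mid\tau)=\tfrac12\mathbf 1\{\tau=\tau_i\}\quad(i\ge1).
$$
The remaining channel probability goes to a symbol that is not observed.

Every edge lies on a route of length at most $2n$, and there are finitely many compatible routes. The standing assumptions therefore hold. Each edge of $H_0$ has count at least one in every round, so it survives. Proposition 3.3 supplies an open set of initializations with $H=H_0$. For these runs, $\ell_H=\ell_*$. ∎

**Proof of Corollary 5.1.** Discard finitely many initial rounds and their exact caches. Part (a) of Theorem 4.1 gives the first row. Under extinction, part (b) lets each cache cover at most two remaining rounds. The success statements in (c) and (d) cover consecutive pairs. Their failure statements limit the respective caches to one round each. ∎

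**Proof of Proposition 5.2.** Let $A$ be the event that a passage uses a fixed extinct edge $e$, and put $a_j=P_j(A)$. Inequality (15) and Theorem 3.1 give
$$
(c_e^j/K)^K\le a_j\le K(c_e^j)^{1-\beta}.
$$
Data processing gives $\mathrm{KL}(P\|R)\ge P(A)\log(1/R(A))-\log2$ for any two laws. Suppose both divergences in the proposition are at most $B$, and put $B'=B+\log2$. Then $R(A)\ge e^{-B'/a_j}$ and $\log(1/a_u)\le B'/R(A)$. Hence
$$
\log\log(1/a_u)\le\log B'+B'(K/c_e^j)^K.
$$
For $u\ge j+3$, three applications of (4) instead give
$$
\log\log(1/a_u)\ge K^{-1}\exp\big((c_e^j)^{-\alpha}/K\big)-K.
$$
For each $B$, these bounds conflict for all large $j$, uniformly in $R$ and $u$. ∎

**Proof of Proposition 5.3.** Extinct counts eventually at least halve in every round, while surviving counts have positive limits. So for large $j$ the marked edges are exactly $\mathcal M\setminus H$. The law $\widehat P_j$ is then proportional to $e^{r^j(\tau)}$ on surviving passages. The dominated-convergence argument in Step 5 of Appendix C applies with zero weights outside $H$, for any $\lambda$. It gives $\widehat w^j\to w^\infty$.

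Evaluate (3) in round $u$ at $(z_u\widehat w^j,Q^j_{\mathcal M})$. The surviving edge terms vanish uniformly over $u\ge j$. An extinct edge contributes $k_ec_e^ux_e^j\le k_ef_e^j\to0$. The policy term also vanishes, because at surviving states both policies tend to that of $w^\infty$, and the pruned policy is supported on $H$. This proves the limit.

The gap bounds $\mathcal E_u(\widehat w^j)$ because $L_u\le\min J_u$. Evaluating (3) at $Q^u_{\mathcal M}$ instead gives exactly $\mathcal E_u(\widehat w^j)$. By the chain rule, the policy term of this evaluation is $z_u\mathrm{KL}(\widehat P_j\|P_u)$, which proves the remaining inequality. ∎
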